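\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}

\title{Reconciling Accuracy and Reachability in Recommender Systems\\ via Aligned Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Curmei, Dean, and Recht
that one extra latent dimension makes every item of a matrix factorization
recommender reachable while preserving all predictions.
The user moves their latent factor onto a multiple of the desired item's factor,
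and the probability of recommendation is then read off in closed form.
No convex hulls, linear programming duality, or passage through deterministic
recommendation are needed.
The same formula shows that max reachability equals one at every soft-max
temperature, and not only in the limit.
We also examine the assumption that item factors are distinct, which the original
proof uses but the original statement omits, and determine exactly when it can be
dropped.
\end{abstract}

\section{Introduction}

A recommender system can predict ratings well and still contain items that it
would almost never show to a given user, whatever feedback that user provides.
\citet{curmei2021} measure this effect by \emph{max reachability}, the best
probability of being shown an item that a user can secure through their ratings.
Their main theorem (Proposition~3 in their paper) says that accuracy does not force
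this probability to be small.
After one dimension is added to a matrix factorization model, with no change in
its predictions, a user who controls sufficiently many informative ratings can
reach each target item with probability tending to one.

Our main contribution is a direct proof of this theorem.
Section~\ref{sec:setting} recalls the model.
In Section~\ref{sec:proof}, we prove the theorem by choosing one action and
evaluating the soft-max at it.
Like the original argument, this proof takes the factors of the target items to be
distinct.
In Section~\ref{sec:repeats}, we show that the statement is false without some such
assumption, and we extend our proof to every case in which the statement is true.

\subsection{Related Work}

Reachability was introduced for deterministic recommenders by \citet{dean2020},
extended to stochastic ones by \citet{curmei2021}, and studied over several rounds
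of interaction by \citet{sharma2024}.
The only proof of the theorem that we know is the original one, which adapts the
convex hull criteria of \citet[Results~1 and~2]{dean2020}.
It lifts the item factors to a sphere and then takes four steps.
Points on a sphere are vertices of their convex hull; the vertex property passes
to the rows of the matrix that maps actions to scores; linear programming duality
shows that a vertex can be given the top score; and a log-sum-exp limit converts
a top score into a probability near one.
Convex hulls play a similar role for the soft-max layers of language models
\citep{demeter2020,grivas2022}.

We keep the lift and replace all four steps by one computation.
Its ingredients come from earlier work.
The lift, and the fact that it turns comparisons of inner products into comparisons
of distances, were used for fast retrieval by \citet{bachrach2014} and
\citet{neyshabur2015}.
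Moving a user onto an item's own factor is the \emph{aligned-reachability} test of
\citet[Result~4 and Section~4.3]{dean2020}, who use it as an inexpensive sufficient
condition in audits and note that full rank controls make the move possible.
\citet{grivas2022} start a numerical search from the analogous point.
Our observation is that in the lifted model this test always succeeds, with an
explicit margin, so that no general criterion for reachability is required.

\section{Reachability in Factor Models}\label{sec:setting}

We work in the setting of \citet{curmei2021}, with $n$ users and $m$ items.

\paragraph{Preference model}
A matrix factorization (MF) model consists of matrices $P\in\R^{n\times d}$ and
$Q\in\R^{m\times d}$, whose rows are the user factors $\vec p_u$ and the item
factors $\vec q_j$.
Its predictions are the entries of $PQ^\top$.

\paragraph{User actions}
User $u$ has a set of \emph{action items} $\Omega_u^\calA$ and a disjoint set of
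\emph{target items} $\Omega_u^t$.
An action $\vec a\in\R^{|\Omega_u^\calA|}$ assigns a real rating to each action item.
The system responds with a gradient step of size $\alpha>0$ and recomputes the
scores:
\begin{equation}\label{eq:update}
\vec p_u^+=\vec p_u+\alpha\,Q_\calA^\top(\vec a-Q_\calA\vec p_u),
\qquad s_{uj}^+=\vec q_j^\top\vec p_u^+ .
\end{equation}
Here $Q_\calA$ consists of the rows of $Q$ indexed by $\Omega_u^\calA$.\footnote{The
matrix form in Example~1 of \citet{curmei2021} has $-\vec a$ in place of $\vec a$.
The sign is immaterial for real-valued actions.}

\paragraph{Selection rule}
The system draws one target item from the soft-max distribution with parameter
$\beta>0$.
The probability of drawing $i\in\Omega_u^t$ and its \emph{max reachability} are
\begin{equation}\label{eq:softmax}
\rho_{ui}(\vec a)=\frac{e^{\beta s_{ui}^+}}{\sum_{j\in\Omega_u^t}e^{\beta s_{uj}^+}},
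\qquad
\rho^\star(u,i)=\sup_{\vec a}\,\rho_{ui}(\vec a).
\end{equation}
We write a supremum because the action space is unbounded.

\section{Reachability by Alignment}\label{sec:proof}

In this section, we prove the theorem.
Its hypothesis is the following condition of \citet[Definition~3]{curmei2021}.

\begin{definition}[Rich actions]
With $C=\max_j\|\vec q_j\|_2$, the \emph{lifted factor} of item $j$ is
\[
\tilde{\vec q}_j=\Big(\vec q_j,\ \sqrt{C^2-\|\vec q_j\|_2^2}\,\Big)\in\R^{d+1}.
\]
The action items of $u$ are \emph{sufficiently rich} if their lifted factors span
$\R^{d+1}$.
\end{definition}

\begin{proposition}\label{prop:main}
For every MF model $(P,Q)$ there are $\tilde P\in\R^{n\times(d+1)}$ and
$\tilde Q\in\R^{m\times(d+1)}$ with $\tilde P\tilde Q^\top=PQ^\top$ and the
following property.
If a user $u$ has sufficiently rich action items and the factors $\vec q_j$,
$j\in\Omega_u^t$, are distinct, then in the model $(\tilde P,\tilde Q)$ every
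target item $i$ has $\rho^\star(u,i)=1$ for all $\beta>0$.
In particular, $\rho^\star(u,i)\to1$ as $\beta\to\infty$.
\end{proposition}

\begin{proof}
Let $\tilde P=[\,P\ \ \vec 0\,]$ and let $\tilde Q$ have rows $\tilde{\vec q}_j$,
so that $\tilde P\tilde Q^\top=PQ^\top$.
Fix a target $i$ and $\tau>0$.
By richness $\tilde Q_\calA^\top$ maps onto $\R^{d+1}$, so some action $\vec a$
in~\eqref{eq:update} gives $\tilde{\vec p}_u^+=\tau\tilde{\vec q}_i$.
Since all lifted factors have norm $C$,
\[
s_{ui}^+-s_{uj}^+
=\tau\,\tilde{\vec q}_i^\top(\tilde{\vec q}_i-\tilde{\vec q}_j)
=\tfrac{\tau}{2}\|\tilde{\vec q}_i-\tilde{\vec q}_j\|_2^2 ,
\]
which is positive for every other target $j$. Hence
\begin{equation}\label{eq:closed}
\rho_{ui}(\vec a)
=\Big(1+\sum_{j\in\Omega_u^t\setminus\{i\}}
e^{-\beta\tau\|\tilde{\vec q}_i-\tilde{\vec q}_j\|_2^2/2}\Big)^{-1},
\end{equation}
and this tends to $1$ as $\beta\tau\to\infty$.
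\end{proof}

The action does not depend on $\beta$.
Thus the limit $\beta\to\infty$ of the original theorem is witnessed by a single
action, say the one with $\tau=1$, while letting $\tau\to\infty$ gives the stronger
claim for fixed $\beta$.
The proof is also quantitative. One suitable action is
\[
\vec a=\tilde Q_\calA\tilde{\vec p}_u
+\alpha^{-1}\tilde Q_\calA(\tilde Q_\calA^\top\tilde Q_\calA)^{-1}
(\tau\tilde{\vec q}_i-\tilde{\vec p}_u).
\]
If every other target factor is at distance at least $\delta$ from $\vec q_i$, then
by~\eqref{eq:closed} this action fails to produce item $i$ with probability at most
$(|\Omega_u^t|-1)\,e^{-\beta\tau\delta^2/2}$.

\section{Reachability with Repeated Factors}\label{sec:repeats}

\citet{curmei2021} assume in the course of their proof that all item factors are
distinct, so Proposition~\ref{prop:main} contains everything that their proof
establishes.
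Their statement, however, does not mention this assumption.
We now show that the unrestricted statement fails in exactly one situation.

\begin{proposition}\label{prop:repeats}
Consider an MF model $(P,Q)$ and a user $u$ with sufficiently rich action items.
Call a model $(\hat P,\hat Q)$ of latent dimension $d+1$ \emph{equivalent} if
$\hat P\hat Q^\top=PQ^\top$.
\begin{enumerate}
\item[(a)] If $\rank P<d$, or if no three target items share a factor, then in some
equivalent model $\rho^\star(u,i)=1$ for all targets $i$ and all $\beta>0$.
\item[(b)] Otherwise, every equivalent model has a target $i$ with
$\rho^\star(u,i)\le 1/2$ for all $\beta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The derivation of~\eqref{eq:closed} and its limit used only that the action
factors span $\R^{d+1}$ and that the target factors are distinct and of equal norm.
To arrange this, let $\hat P=[\,P\ \ \vec 0\,]$ and keep
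$\hat{\vec q}_j=\tilde{\vec q}_j$ for all non-target items, including the action
items.
For a target $j$, the predictions are preserved by any choice of $\hat{\vec q}_j$ in
\[
S_j=\big\{\vec x\in(\vec q_j,0)+\ker\hat P\ :\ \|\vec x\|_2=C+1\big\}.
\]
The point $(\vec q_j,0)$ is strictly inside the sphere of radius $C+1$.
If $\rank P<d$, then $\dim\ker\hat P\ge2$ and each $S_j$ is infinite.
If $\rank P=d$, then $S_j$ consists of two points of the form $(\vec q_j,\pm h)$, and
at most two targets have the factor $\vec q_j$.
In both cases we can choose distinct points $\hat{\vec q}_j\in S_j$.

(b) Here $\rank P=d$, and richness gives $\rank Q=d$.
So $PQ^\top$ has rank $d$, and any equivalent model has $\rank\hat P\ge d$, that is,
$\dim\ker\hat P\le1$.
Take three targets with a common factor $\vec q$.
Their new factors all solve $\hat P\vec x=P\vec q$ and therefore lie on a line.
One of them, say $\hat{\vec q}_i$, lies in the closed segment between the other two.
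After any action, one of those two items scores at least as high as $i$, so
$\rho_{ui}(\vec a)\le1/2$ by~\eqref{eq:softmax}.
\end{proof}

\begin{example}
Case (b) does occur.
Let $n=d=1$, $P=[1]$ and $Q=[\,1\ \ 0\ \ 1\ \ 1\ \ 1\,]^\top$, with action items
$\{1,2\}$ and target items $\{3,4,5\}$.
The action items lift to $(1,0)$ and $(0,1)$, so they are sufficiently rich.
Yet every two-dimensional model with the same predictions leaves some target with
max reachability at most $1/2$.
\end{example}

\section{Discussion}

In this paper, we derive the compatibility of accuracy and reachability from two
facts: rich actions can move a user anywhere in latent space, and on a sphere each
item scores highest along its own direction.
The vertex criterion of \citet{curmei2021} remains useful for auditing general
affine recommenders, but it is not needed for this theorem.

The argument uses little about the model.
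It applies to any update rule that maps actions onto the latent space, such as
regularized least squares with rich action items.
It also tolerates fixed item biases, which multiply each term of the sum
in~\eqref{eq:closed} by a constant independent of $\tau$.
Like the original theorem, it does rely on unrestricted ratings.
On a bounded rating scale, \eqref{eq:closed} gives a lower bound on max reachability
only for those $\tau$ that an allowed action can realize.

\end{document}
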